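\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}

\title{A Short Proof of Global Convergence for Deep Equilibrium Models\\ with General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extending work of Ling et al., Truong showed that gradient descent converges linearly for a deep equilibrium model with a general smooth activation, provided that the initial Gram matrix has a large least eigenvalue. He bounded this eigenvalue by approximating the model with networks of finite depth. We give short, self-contained proofs of both results. Convergence follows from one identity for the residual. For the eigenvalue bound, we clamp a single neuron and show that the mean Gram matrix nearly solves a contractive fixed-point equation. No truncation in depth, induction over layers or covering argument is needed. We also correct two misprints in the original statements and obtain convergence from Gaussian initialization at width of order $n^2\lambda_*^{-2}\log n$, where $n$ is the sample size and $\lambda_*$ is the least eigenvalue of the population Gram matrix.
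\end{abstract}

\section{Introduction}
Gradient descent often fits a neural network to its training data although the loss is not convex. For wide networks, a standard explanation is that a certain Gram matrix starts out positive definite and changes little during training \citep{Du2019,Arora2019}. \citet{Nguyen2021} gave a particularly simple version of this argument, which follows only the last hidden layer.

In a deep equilibrium model (DEQ), the features solve a fixed-point equation \citep{Bai2019}. They therefore depend on the matrix that multiplies them, which makes the initial Gram matrix hard to analyze. \citet{Ling2023} adapted Nguyen's argument to ReLU DEQs, and \citet{Truong2025} treated activations with bounded first and second derivatives. Both papers bound the Gram matrix through three approximations. They cut the network at a finite depth, compare it layer by layer with a population recursion, and pass to the limit of that recursion. The middle step needs a Gram--Schmidt reconstruction of the layers and a covering argument. \citet{Gao2023} identified the infinite-width limit, again by way of finite depth.

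In this paper we work with the equilibrium itself. Our main tool is the fact that an approximate fixed point of a contraction is close to the true one. We apply it to the features, to the network with one neuron clamped, and to the mean Gram matrix. This replaces all three approximations and is the larger of our two simplifications. The other concerns the training dynamics. There we keep Nguyen's induction and his separation of the output layer, but replace his three-term expansion of the loss with a perturbed linear recursion for the residual, of the kind used by \citet{Arora2019}.

Singling out one coordinate is the idea of the cavity method \citep{Mezard1987}. The near independence of the coordinates of large random systems was studied by \citet{Geman1982}, and \citet{Touboul2026} removes a neuron to study networks in continuous time. We also condition once on a projection of a Gaussian vector, a device that is used repeatedly by \citet{Bolthausen2014} and \citet{Ling2023}.

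\section{Problem setting}
Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ be the inputs and $y\in\R^n$ the labels. The parameters are $\theta=(W,U,a)\in\R^{m\times m}\times\R^{m\times d}\times\R^m$, and the features $T=[v_1,\dots,v_n]\in\R^{m\times n}$ solve
\begin{equation}\label{eq:deq}
T=\varphi(WT+UX),
\end{equation}
where $\varphi$ acts entrywise. The residual, the loss and the Gram matrix are
\[
r=T^\top a-y,\qquad \Phi=\tfrac12\|r\|^2,\qquad G=T^\top T.
\]
Training follows $\theta(\tau+1)=\theta(\tau)-\eta\nabla\Phi(\theta(\tau))$, and $\lambda_\tau$ denotes the least eigenvalue of $G(\tau)$. We write $\|\cdot\|$ for the Euclidean norm of a vector (including $\theta$) and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. Numbered statements of \citet{Truong2025} refer to the arXiv text.

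\begin{definition}
We call $\varphi\in C^2(\R)$ $L$-bounded if $|\varphi(0)|$, $\|\varphi'\|_\infty$ and $\|\varphi''\|_\infty$ are all at most $L$.
\end{definition}

Throughout, $\varphi$ is $L$-bounded, so $|\varphi(x)|\le L(1+|x|)$, and $X\ne0$. The probabilistic results use two further assumptions.
\begin{itemize}
\item \textbf{Assumption 1} (Random initialization). The initial entries are independent, with $W_{kl}\sim\cN(0,2\sigma_w^2/m)$, $U_{kl}\sim\cN(0,2/d)$ and $a_k\sim\cN(0,1/m)$, where $8L^2\sigma_w^2<1$. We put $s=\sqrt2\sigma_w$, so that $2sL<1$.
\item \textbf{Assumption 2} (Input data). Every input has norm $\sqrt d$, no two inputs are parallel, and the labels are bounded by a constant.
\end{itemize}
The variance $2/d$ is that of \citet{Ling2023}. Truong prints $2/m$, but his Definition 6 and Lemma 10 use $2/d$. With variance $2/m$ and $\varphi=\tanh$, the features would have norm $O(\sqrt d)$, and $\lambda_0$ could not grow linearly in $m$.

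The letters $C,c$ denote positive constants that may change from line to line. They depend only on $L$, $\sigma_w$ and the bound on the labels.

We use Banach's theorem in the following form. Let $F$ map a nonempty closed subset of a finite-dimensional normed space into itself, with Lipschitz constant $\gamma<1$. Then its iterates converge to its unique fixed point $p$, and every $v$ in that subset satisfies
\begin{equation}\label{eq:banach}
\|v-p\|\le\frac{\|v-F(v)\|}{1-\gamma},
\end{equation}
because $\|v-p\|\le\|v-F(v)\|+\gamma\|v-p\|$. In particular, \eqref{eq:deq} has a unique solution when $L\|W\|<1$. By the implicit function theorem, this solution is a $C^2$ function of $(W,U)$.

\section{Main results}
The following deterministic statement is Theorem 3 of \citet{Truong2025}, with a corrected and enlarged range of learning rates.

\begin{theorem}\label{th:main}
Let $\delta>0$ satisfy $\|W(0)\|+\delta<1/L$. Put $\bar\rho_w=\|W(0)\|+\delta$, $\bar\rho_u=\|U(0)\|+\delta$, $\bar\rho_a=\|a(0)\|+\delta$, and
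\begin{gather*}
\kappa=\frac{L}{1-L\bar\rho_w},\qquad c_a=\kappa\bar\rho_u,\qquad c_u=\kappa\bar\rho_a,\qquad c_m=\frac{|\varphi(0)|\sqrt{mn}}{1-L\bar\rho_w},\\
B=c_a\|X\|_F+c_m,\qquad S=\sqrt{B^2+\|X\|_F^2}.
\end{gather*}
Suppose that
\begin{align}
\lambda_0&\ge\frac4\delta\max\{c_uB,\ c_u\|X\|_F,\ B\}\,\|r(0)\|,\label{eq:c1}\\
\lambda_0^{3/2}&\ge4(2+\sqrt2)\,\kappa c_uS^2\|r(0)\|,\label{eq:c2}\\
\lambda_0&\ge8c_u^2S^2.\label{eq:c3}
\end{align}
If $0<\eta\le1/B^2$, then for all $\tau\ge0$:
\begin{itemize}
\item $\|W(\tau)\|<1/L$, so the equilibrium exists;
\item $\lambda_\tau\ge\lambda_0/2$ and $\|\nabla\Phi(\theta(\tau))\|^2\ge\lambda_0\Phi(\theta(\tau))$;
\item $\Phi(\theta(\tau))\le(1-\eta\lambda_0/2)^\tau\,\Phi(\theta(0))$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. It rests on the identity
\begin{equation}\label{eq:res}
r(\tau+1)=\big(I-\eta G(\tau)\big)r(\tau)+\big(T(\tau+1)-T(\tau)\big)^\top a(\tau+1),
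\end{equation}
which holds because $\nabla_a\Phi=Tr$. The first term shrinks the residual by the factor $1-\eta\lambda_0/2$, and the second has norm at most $\eta\lambda_0\|r(\tau)\|/8$.

Conditions \eqref{eq:c1}--\eqref{eq:c3} and the conclusions are exactly Truong's. To compare learning rates, write $C_2=c_u^2S^2$ and $C_1=C_2+B^2$. His statement reads $\eta<\min\{2/\lambda_0,\,2C_2/C_1\}$, but his proof uses $\eta\le2C_2/C_1^2$, and the square is present in \citet[Theorem 1]{Ling2023}. Without the square the statement is false (Example \ref{ex}). With it, the range is contained in ours, since $C_1^2\ge4C_2B^2$ gives $2C_2/C_1^2\le1/(2B^2)$.

The harder task is to show that $\lambda_0$ is large at a random initialization. We do this in Sections \ref{sec:K} and \ref{sec:proof}, and return to training in Section \ref{sec:init}.

\section{The population Gram matrix $K$}\label{sec:K}
In this section and the next, Assumptions 1 and 2 hold and all weights are initial weights. Put
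\[
\gamma=\tfrac12(1+2sL)<1,\qquad \cE=\{L\|W\|\le\gamma\}.
\]
We set $T=0$ outside $\cE$, so that the mean $M=\E[G]/m$ is well defined.

For a positive semidefinite $n\times n$ matrix $Q$, let
\[
\Sigma(Q)=s^2Q+\frac2dX^\top X,\qquad \Psi(Q)=\E_{z\sim\cN(0,\Sigma(Q))}\big[\varphi(z)\varphi(z)^\top\big].
\]
Let $\cQ$ be the closed set of positive semidefinite matrices with constant diagonal. Since the inputs have equal norms, $M\in\cQ$ and $\Psi$ maps $\cQ$ into itself.

\begin{lemma}\label{lem:psi}
For $Q\succeq0$, $Q'\in\cQ$ and all $i,j$,
\[
|\Psi(Q)_{ij}-\Psi(Q')_{ij}|\le s^2L^2\big(4+s^2|Q_{ii}-Q_{jj}|\big)\max_{k,l\in\{i,j\}}|Q_{kl}-Q'_{kl}|.
\]
In particular, $\Psi$ is a contraction of $(\cQ,\|\cdot\|_{\max})$ with constant $4s^2L^2<1$.
\end{lemma}

\begin{definition}
The population Gram matrix $K$ is the fixed point of $\Psi$ in $\cQ$, and $\lambda_*$ is its least eigenvalue.
\end{definition}

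This is the limiting kernel of \citet{Ling2023} and \citet{Gao2023}, up to normalization. It does not depend on $m$. Applying \eqref{eq:banach} at $Q=0$ gives $\lambda_*\le K_{11}\le C$.

Truong uses a variant $\tilde K$, in which the variance fed to the activation is taken from the finite network. In our notation, the limit of the recursion in his Definition 6 is a matrix $\tilde K\in\cQ$ satisfying
\begin{equation}\label{eq:tilde}
\tilde K=\E_{z\sim\cN(0,\Sigma(\tilde K))}\big[\varphi_\omega(z)\varphi_\omega(z)^\top\big],\qquad
\varphi_\omega(x)=\omega\varphi(x/\omega),\qquad
\omega=\sqrt{\frac{\Sigma(\tilde K)_{11}}{\Sigma(M)_{11}}}.
\end{equation}
Our argument does not need $\tilde K$. We include it so that the next two results contain his Theorems 7 and 8.

\begin{theorem}\label{th:gram}
Let $t\in(0,1)$ and $\lambda_*>0$. If $m\ge Cn^2\lambda_*^{-2}\log(2n/t)$, then with probability at least $1-t$ the event $\cE$ holds and $\lambda_0\ge m\lambda_*/2$. The same is true with $\lambda_{\min}(\tilde K)$ in place of $\lambda_*$.
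\end{theorem}

\begin{theorem}\label{th:pos}
If $\varphi$ is not affine, then $\lambda_*>0$ and $\inf_m\lambda_{\min}(\tilde K)>0$.
\end{theorem}

Truong assumes that infinitely many Hermite coefficients are nonzero, which rules out affine activations. Theorem \ref{th:pos} applies to the sine, tanh and sigmoid functions without any computation of coefficients.

\section{Proof of Theorem \ref{th:gram}}\label{sec:proof}
We use the following standard facts \citep{Boucheron2013,Vershynin2018}.
\begin{itemize}
\item[(G1)] If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\Lambda^2$ and $\Prob(|f-\E f|>\varepsilon)\le2e^{-\varepsilon^2/(2\Lambda^2)}$.
\item[(G2)] A $p\times q$ matrix $A$ of independent standard Gaussians satisfies $\E\|A\|\le\sqrt p+\sqrt q$.
\item[(G3)] Write $\E_\Sigma$ for expectation over $z\sim\cN(0,\Sigma)$, and let $\Sigma_h=(1-h)\Sigma_0+h\Sigma_1$ for $0<h<1$. If $g\in C^1$ and $f\in C^2$ have polynomial growth, together with their derivatives of these orders, then
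\[
\E_\Sigma[z_kg]=\sum_l\Sigma_{kl}\,\E_\Sigma[\partial_lg],\qquad
\frac{d}{dh}\E_{\Sigma_h}[f]=\frac12\sum_{k,l}(\Sigma_1-\Sigma_0)_{kl}\,\E_{\Sigma_h}[\partial_k\partial_lf].
\]
\end{itemize}
By (G1) and (G2), $\Prob(\cE^c)\le2e^{-cm}$. Applying \eqref{eq:banach} at $0$ gives
\begin{equation}\label{eq:size}
\|v_i\|\le\frac{\|\varphi(Ux_i)\|}{1-\gamma}\le C\big(\sqrt m+\|Ux_i\|\big),\qquad\text{and hence}\qquad \E\|v_i\|^8\le Cm^4,
\end{equation}
because $Ux_i\sim\cN(0,2I_m)$. We now state the auxiliary results, which are proved in the Appendix. The first is a direct use of (G1).

\begin{proposition}\label{prop:conc}
For all $i,j$ and $\varepsilon>0$, we have $\E(G_{ij}/m-M_{ij})^2\le C/m$ and
\[
\Prob\big(|G_{ij}/m-M_{ij}|>\varepsilon+C/\sqrt m\big)\le2e^{-cm\varepsilon^2}+Ce^{-cm}.
\]
\end{proposition}

To identify $M$, we clamp the first neuron. Let $w^\top$ and $u^\top$ be the first rows of $W$ and $U$, let $\cF$ be the $\sigma$-field generated by the other rows, and put $\Pi=I-e_1e_1^\top$. For $\xi\in\R$, define $v_i[\xi]$ by
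\begin{equation}\label{eq:clamp}
v_i[\xi]=\xi e_1+\Pi\,\varphi\big(Wv_i[\xi]+Ux_i\big)
\end{equation}
if $L\|\Pi W\|\le\gamma$, which is the case on $\cE$. Otherwise set $v_i[\xi]=0$. The whole curve $\xi\mapsto v_i[\xi]$ is $\cF$-measurable, so it is independent of $(w,u)$. The true output $T_{1i}$ of the first neuron is close to its response to $v_i[0]$.

\begin{lemma}\label{lem:clamp}
Let $\zeta_i=\varphi(w^\top v_i[0]+u^\top x_i)$. Then
\[
\E\zeta_i^4\le C,\qquad \E\|v_i-v_i[0]\|^4\le C,\qquad \E(T_{1i}-\zeta_i)^2\le C/m.
\]
\end{lemma}

Given $\cF$, the arguments of $\varphi$ in $\zeta_1,\dots,\zeta_n$ are exactly Gaussian. This makes $M$ an approximate fixed point of $\Psi$.

\begin{proposition}\label{prop:mean}
We have $\|M-\Psi(M)\|_{\max}\le C/\sqrt m$ and $\|\tilde K-\Psi(\tilde K)\|_{\max}\le C/\sqrt m$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:gram}]
Lemma \ref{lem:psi}, Proposition \ref{prop:mean} and \eqref{eq:banach} give
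\begin{equation}\label{eq:close}
\|M-K\|_{\max}+\|\tilde K-K\|_{\max}\le C/\sqrt m.
\end{equation}
Take $\varepsilon=\lambda_*/(4n)\le C$. If the constant in the width condition is large enough, the terms $C/\sqrt m$ in \eqref{eq:close} and Proposition \ref{prop:conc} sum to at most $\varepsilon$, and a union bound gives
\[
\Prob\big(\|G/m-K\|_{\max}>2\varepsilon\big)\le Cn^2e^{-cm\varepsilon^2}\le t.
\]
Outside this event, $\|G/m-K\|\le2n\varepsilon=\lambda_*/2$, so $\lambda_0\ge m\lambda_*/2$. In particular $T\ne0$, so $\cE$ holds. By \eqref{eq:close}, the same proof applies to $\tilde K$.
\end{proof}

\section{Checking the conditions of Theorem \ref{th:main}}\label{sec:check}
We first show that the printed learning rate has to be corrected.

\begin{example}\label{ex}
Take $\varphi(x)=x$, $L=1$, $m=n=d=2$, $\delta=1/100$, and
\[
X=\sqrt2\,I,\quad y=(0,\tfrac1{10})^\top,\quad W(0)=0,\quad U(0)=\operatorname{diag}(100,200),\quad a(0)=0.
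\]
Then $G(0)=\operatorname{diag}(2\cdot10^4,\,8\cdot10^4)$, $\kappa=100/99$, $c_u=1/99$ and $B<S<405$, so \eqref{eq:c1}--\eqref{eq:c3} hold. The rate $\eta=5\cdot10^{-5}$ is below both $2/\lambda_0=10^{-4}$ and $2C_2/C_1\ge2/(1+99^2)$. Since $a(0)=0$, the first step leaves $W$ and $U$ unchanged. By \eqref{eq:res}, $r(1)=-3r(0)$, and the loss grows by a factor of nine.
\end{example}

Next, condition \eqref{eq:c3} requires small output weights. We have $n\lambda_0\le\|T(0)\|_F^2\le S^2$ by \eqref{eq:lip} below, and $c_u\ge L\|a(0)\|$. Hence \eqref{eq:c3} forces $\|a(0)\|^2\le1/(8L^2n)$. Under Assumption 1, however, $\|a(0)\|\to1$ in probability as $m\to\infty$. So when $n>1/(8L^2)$, increasing the width does not secure \eqref{eq:c3}, contrary to the conclusion of \citet[Section 7]{Truong2025}.

\section{Gaussian weight initialization}\label{sec:init}
The convergence claimed in that section is nevertheless true, because the bound on $\varphi''$ can take the place of \eqref{eq:c3}. The factor $n^3$ in the width stated there can also be lowered to $n^2$.

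\begin{theorem}\label{th:init}
Let Assumptions 1 and 2 hold, let $\lambda_*>0$ and $t\in(0,1)$, and suppose that
\[
m\ge\max\Big\{d,\ \frac{Cn^2}{\lambda_*^2}\log\frac{2n}t\Big\},\qquad 0<\eta\le\frac{c}{mn\sqrt{\log(2/t)}}.
\]
Then, with probability at least $1-t$, we have $\lambda_0\ge m\lambda_*/2$ and the three conclusions of Theorem \ref{th:main} hold for all $\tau\ge0$.
\end{theorem}

The proof, in Appendix \ref{app:init}, combines Theorem \ref{th:gram} with the path-length argument of \citet{Oymak2019}.

\section{Conclusion}
Linear convergence of over-parameterized DEQs can be proved from the equilibrium equation without unrolling it. The residual identity \eqref{eq:res} controls training, and one clamped neuron identifies the initial Gram matrix.

The size of $\varphi''$ matters only in Theorem \ref{th:init}. In particular, Theorems \ref{th:main}, \ref{th:gram} and \ref{th:pos} also cover ReLU, which Truong lists among his examples although it is not $C^2$; see the closing remarks of Appendices \ref{app:psi} and \ref{app:main}. We do not prove Theorem \ref{th:init} for nonsmooth activations.

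\appendix

\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}
Let $z$ be a centered Gaussian vector whose covariance lies on the segment from $\Sigma(Q')$ to $\Sigma(Q)$. Write $\alpha,\beta\ge\sqrt2$ for the standard deviations of $z_i,z_j$. The first identity in (G3) gives
\[
\alpha^2\,\E[\varphi''(z_i)\varphi(z_j)]=\E[z_i\varphi'(z_i)\varphi(z_j)]-\E[z_iz_j]\,\E[\varphi'(z_i)\varphi'(z_j)].
\]
The right side has absolute value at most $L^2\alpha(1+\beta)+L^2\alpha\beta$. Hence $|\E[\varphi''(z_i)\varphi(z_j)]|\le L^2(1+2\beta/\alpha)$, and likewise with $i$ and $j$ exchanged.

Let $\epsilon$ be the maximum in the statement. By the second identity in (G3), the derivative of $\E[\varphi(z_i)\varphi(z_j)]$ along the segment has absolute value at most
\[
s^2\epsilon\Big(\tfrac12|\E[\varphi''(z_i)\varphi(z_j)]|+|\E[\varphi'(z_i)\varphi'(z_j)]|+\tfrac12|\E[\varphi(z_i)\varphi''(z_j)]|\Big)
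\le s^2L^2\epsilon\Big(2+\frac\alpha\beta+\frac\beta\alpha\Big).
\]
This holds for $i=j$ as well. Finally, since $Q'_{ii}=Q'_{jj}$,
\[
2+\frac\alpha\beta+\frac\beta\alpha=4+\frac{(\alpha-\beta)^2}{\alpha\beta}\le4+|\alpha^2-\beta^2|\le4+s^2|Q_{ii}-Q_{jj}|.
\]
Integrating along the segment proves the lemma. \qed

The bound does not involve $\|\varphi''\|_\infty$. By mollification it extends to every $L$-Lipschitz $\varphi$ with $|\varphi(0)|\le L$. No other step in the proofs of Theorems \ref{th:gram} and \ref{th:pos} needs smoothness.

\section{Proof of Proposition \ref{prop:conc}}
Write $W=sA_1/\sqrt m$ and $U=\sqrt{2/d}\,A_2$, where $A=[A_1,A_2]$ is standard Gaussian. Let $\mathcal A$ be the set of $A$ for which $\cE$ holds and $\|Ux_i\|,\|Ux_j\|\le2\sqrt m$. By (G1) and (G2), $\Prob(\mathcal A^c)\le Ce^{-cm}$. For $A,A'\in\mathcal A$ and $k\in\{i,j\}$, \eqref{eq:size} and \eqref{eq:banach} give
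\[
\|v_k\|\le C\sqrt m,\qquad \|v_k'-v_k\|\le C\|(W'-W)v_k+(U'-U)x_k\|\le C\|A'-A\|_F.
\]
So, on $\mathcal A$, the function $G_{ij}/m$ is bounded by $C$ and is $C/\sqrt m$-Lipschitz. Extend it to a function $f$ on the whole space with the same two bounds, by McShane's extension followed by truncation. Since $f=G_{ij}/m$ on $\mathcal A$, Cauchy--Schwarz and \eqref{eq:size} give
\[
\E(G_{ij}/m-f)^2\le C\,\Prob(\mathcal A^c)^{1/2}\le C/m.
\]
In particular $|M_{ij}-\E f|\le C/\sqrt m$. Both claims now follow from (G1) applied to $f$. \qed

\section{Proof of Lemma \ref{lem:clamp}}
We drop the index $i$ from $v_i$, $x_i$ and $\zeta_i$. Applying \eqref{eq:banach} to \eqref{eq:clamp} shows that $\xi\mapsto v[\xi]$ is $C$-Lipschitz and that $v[0]$ obeys the bounds \eqref{eq:size}. Given $\cF$, the variable $w^\top v[0]+u^\top x$ is centered Gaussian with variance $s^2\|v[0]\|^2/m+2$. Hence $\E\zeta^4\le C$.

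On $\cE$, the vector $v[\xi]$ satisfies every coordinate of the equilibrium equation except possibly the first. Thus \eqref{eq:banach} gives
\[
\|v-v[\xi]\|\le C\,\big|\xi-\varphi(w^\top v[\xi]+u^\top x)\big|\qquad\text{for all }\xi\in\R.
\]
Put $\Delta=v[\zeta]-v[0]$, so that $\|\Delta\|\le C|\zeta|$. Taking $\xi=0$ and then $\xi=\zeta$, we obtain on $\cE$
\begin{equation}\label{eq:two}
\|v-v[0]\|\le C|\zeta|,\qquad |T_{1i}-\zeta|\le\|v-v[\zeta]\|\le C|w^\top\Delta|.
\end{equation}

The key point is that $\Delta$ depends on $w$ only through the number $w^\top v[0]$. Let $P$ be the orthogonal projection onto the span of $v[0]$. Given $\cF$, $u$ and $Pw$, the vector $\Delta$ is fixed, while $(I-P)w\sim\cN(0,s^2(I-P)/m)$. Also $\E\|Pw\|^4\le3s^4/m^2$, because $P$ is $\cF$-measurable and has rank at most one. Conditioning and then using Cauchy--Schwarz, we get
\[
\E(w^\top\Delta)^2\le\E\big[(\|Pw\|^2+s^2/m)\,\|\Delta\|^2\big]\le C/m.
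\]
Together with \eqref{eq:two}, this bounds the contribution of $\cE$ to the two remaining expectations. Outside $\cE$ we have $v=0$. The contributions there are $\E[\|v[0]\|^4\mathbf 1_{\cE^c}]\le Cm^2e^{-cm}$ and $\E[\zeta^2\mathbf 1_{\cE^c}]\le Ce^{-cm}$, again by Cauchy--Schwarz. \qed

\section{Proof of Proposition \ref{prop:mean}}
Let $Q_{kl}=v_k[0]^\top v_l[0]/m$. Given $\cF$, the vector $(w^\top v_k[0]+u^\top x_k)_{k\le n}$ has law $\cN(0,\Sigma(Q))$, so $\E[\zeta_i\zeta_j]=\E[\Psi(Q)_{ij}]$. Relabeling the neurons preserves $\cE$ and the law of the weights, so $M_{ij}=\E[T_{1i}T_{1j}]$. Lemma \ref{lem:clamp} and Cauchy--Schwarz therefore give
\[
|M_{ij}-\E[\Psi(Q)_{ij}]|\le C/\sqrt m.
\]
Next,
\[
|mQ_{kl}-G_{kl}|\le\|v_k-v_k[0]\|\,\|v_l\|+\|v_k[0]\|\,\|v_l-v_l[0]\|,
\]
and the right side has second moment at most $Cm$, by Lemma \ref{lem:clamp} and \eqref{eq:size}. With Proposition \ref{prop:conc}, this shows that $\epsilon=\max_{k,l\in\{i,j\}}|Q_{kl}-M_{kl}|$ satisfies $\E\epsilon^2\le C/m$. Since $|Q_{ii}-Q_{jj}|\le2\epsilon$, Lemma \ref{lem:psi} gives
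\[
\E|\Psi(Q)_{ij}-\Psi(M)_{ij}|\le C\,\E[\epsilon+\epsilon^2]\le C/\sqrt m.
\]
This proves the first claim.

For the second, $|\varphi(x)|\le L(1+|x|)$ and $\Sigma(M)_{11}\ge2$ imply $\Psi(M)_{11}\le4L^2\Sigma(M)_{11}$. By \eqref{eq:tilde},
\[
\tilde K_{11}=\omega^2\Psi(M)_{11}\le4L^2(s^2\tilde K_{11}+2).
\]
Hence $\tilde K_{11}\le C$. As $M_{11}\le C$ by \eqref{eq:size}, we get $c\le\omega\le C$. The definition of $\omega$ now reads
\[
2(1-\omega^2)=s^2\omega^2\big(M_{11}-\Psi(M)_{11}\big),
\]
so $|\omega-1|\le C/\sqrt m$. It follows that $|\varphi_\omega(x)-\varphi(x)|\le C(1+|x|)/\sqrt m$. Replacing $\varphi_\omega$ by $\varphi$ in \eqref{eq:tilde} therefore changes each entry by at most $C/\sqrt m$. \qed

\section{Proof of Theorem \ref{th:pos}}
This is the usual Hermite argument \citep{Ling2023,Gao2023,Truong2025}. Write $\Sigma(K)=\alpha^2N$, where $N$ has unit diagonal. For $i\ne j$, Assumption 2 gives
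\[
\alpha^2|N_{ij}|\le s^2K_{11}+2|x_i^\top x_j|/d<s^2K_{11}+2=\alpha^2.
\]
So the entrywise powers $N^{\odot k}$ tend to $I$, and are positive definite for all large $k$.

The normalized Hermite polynomials $h_k$ form an orthonormal basis of $L^2(\cN(0,1))$. For standard jointly Gaussian $g,g'$ with correlation $\nu$, they satisfy $\E[h_k(g)h_l(g')]=\nu^k\mathbf 1_{k=l}$ \citep{Daniely2016}. Expanding $\varphi(\alpha\,\cdot)=\sum_kb_kh_k$ thus gives
\[
K=\Psi(K)=\sum_{k\ge0}b_k^2\,N^{\odot k}.
\]
Each $N^{\odot k}$ is a matrix of second moments, hence positive semidefinite. A Lipschitz function that is not affine is not a polynomial, so infinitely many $b_k$ are nonzero. Therefore $K\succ0$.

The same argument with $\varphi_\omega$ gives $\tilde K\succ0$ for each $m$. By \eqref{eq:close}, $\lambda_{\min}(\tilde K)\to\lambda_*>0$ as $m\to\infty$, so the infimum over $m$ is positive. \qed

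\section{Proof of Theorem \ref{th:main}}\label{app:main}
Let $\cB=\{\theta:\|W\|\le\bar\rho_w,\ \|U\|\le\bar\rho_u,\ \|a\|\le\bar\rho_a\}$. For $\theta,\theta'\in\cB$, apply \eqref{eq:banach} to the equation for $T$ at the point $0$, and to the equation for $T'$ at the point $T$. This gives
\begin{equation}\label{eq:lip}
\|T\|_F\le B,\qquad \|T'-T\|_F\le\kappa\big(B\|W'-W\|_F+\|X\|_F\|U'-U\|_F\big).
\end{equation}
A directional derivative of $T$ solves $\dot T=\varphi'(WT+UX)\odot(W\dot T+\dot WT+\dot UX)$, so likewise $\|\dot T\|_F\le\kappa(B\|\dot W\|_F+\|X\|_F\|\dot U\|_F)$. Since $\dot\Phi=a^\top\dot Tr+\dot a^\top Tr$, we have on $\cB$
\begin{equation}\label{eq:grad}
\|\nabla_W\Phi\|_F\le c_uB\|r\|,\qquad \|\nabla_U\Phi\|_F\le c_u\|X\|_F\|r\|,\qquad \|\nabla_a\Phi\|=\|Tr\|\le B\|r\|.
\end{equation}

By \eqref{eq:c3} and \eqref{eq:lip}, $0<\eta\lambda_0\le\eta B^2\le1$. Put $q=1-\frac38\eta\lambda_0$. We show by induction that
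\begin{equation}\label{eq:ind}
\theta(\tau)\in\cB,\qquad \lambda_\tau\ge\lambda_0/2,\qquad \|r(\tau)\|\le q^\tau\|r(0)\|.
\end{equation}
This is clear for $\tau=0$. If it holds up to time $\tau$, then
\[
\eta\sum_{k\le\tau}\|r(k)\|\le\frac{\eta\|r(0)\|}{1-q}\le\frac{4\|r(0)\|}{\lambda_0}.
\]
By \eqref{eq:grad} and \eqref{eq:c1}, each of $W,U,a$ has moved by at most $\delta$ at time $\tau+1$, so $\theta(\tau+1)\in\cB$. By \eqref{eq:lip} and \eqref{eq:grad},
\begin{equation}\label{eq:step}
\|T(k+1)-T(k)\|_F\le\eta\kappa c_uS^2\|r(k)\|\qquad(k\le\tau).
\end{equation}
Summing and using \eqref{eq:c2} gives $\|T(\tau+1)-T(0)\|\le\sqrt{\lambda_0}/(2+\sqrt2)=\sqrt{\lambda_0}-\sqrt{\lambda_0/2}$. Hence $\lambda_{\tau+1}\ge\lambda_0/2$. Finally, the spectrum of $\eta G(\tau)$ lies in $[\eta\lambda_0/2,\,1]$, so \eqref{eq:res}, \eqref{eq:step} and \eqref{eq:c3} give
\[
\|r(\tau+1)\|\le\big(1-\tfrac12\eta\lambda_0+\eta c_u^2S^2\big)\|r(\tau)\|\le q\,\|r(\tau)\|.
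\]
This proves \eqref{eq:ind}. The theorem follows, because $\bar\rho_w<1/L$, $q^2\le1-\eta\lambda_0/2$, and $\|\nabla\Phi\|^2\ge\|Tr\|^2\ge2\lambda_\tau\Phi$ at time $\tau$. \qed

For ReLU, the gradient is defined by the same equation for $\dot T$ with $\varphi'(x)=\mathbf 1_{x\ge0}$, and the proof is unchanged.

\section{Proof of Theorem \ref{th:init}}\label{app:init}
Put $\ell=\log(2/t)$. By Theorem \ref{th:gram}, (G1) and (G2), with probability at least $1-t$ the event $\cE$ holds and
\[
\lambda_0\ge m\lambda_*/2,\qquad \|U(0)\|\le C\sqrt{m/d},\qquad \|a(0)\|\le2,\qquad \|r(0)\|\le C\sqrt{n\ell}.
\]
For the last bound, condition on $W(0),U(0)$ and apply (G1) to $\|T(0)^\top a(0)\|$ as a function of $\sqrt m\,a(0)$. Its mean and Lipschitz constant are at most $\|T(0)\|_F/\sqrt m\le C\sqrt n$. We work on this event from now on.

Take $\delta=(1-\gamma)/(2L)$ and define $\cB$ as in Appendix \ref{app:main}. Then $\kappa,\bar\rho_a\le C$ and $S\le C\sqrt{mn}$, and $\|v_i\|,\|x_i\|\le C\sqrt m$ throughout $\cB$. Along a line of unit speed in $\cB$, with $z_i=Wv_i+Ux_i$,
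\begin{gather*}
\dot z_i=W\dot v_i+\dot Wv_i+\dot Ux_i,\qquad \dot v_i=\varphi'(z_i)\odot\dot z_i,\\
\ddot v_i=\varphi''(z_i)\odot\dot z_i\odot\dot z_i+\varphi'(z_i)\odot(W\ddot v_i+2\dot W\dot v_i).
\end{gather*}
Since $L\|W\|\le(1+\gamma)/2$, these give $\|\dot z_i\|,\|\dot v_i\|\le C\sqrt m$ and $\|\ddot v_i\|\le Cm$. As $r_i=a^\top v_i-y_i$, it follows that
\begin{equation}\label{eq:smooth}
\|\dot r\|\le C\sqrt{mn},\qquad \|\nabla\Phi\|\le C\sqrt{mn}\,\|r\|,\qquad \ddot\Phi=\|\dot r\|^2+r^\top\ddot r\le Cm\big(n+\sqrt n\,\|r\|\big).
\end{equation}

Let $\mu=\sqrt{\lambda_0/2}\le S$ and $R=2\|r(0)\|/\mu\le C\sqrt{n\ell/(m\lambda_*)}$. The width condition gives
\[
R\le\delta,\qquad \kappa SR\le Cn\sqrt{\ell/\lambda_*}\le\sqrt{\lambda_0}-\mu.
\]
So the ball of radius $R$ about $\theta(0)$ lies in $\cB$. On this ball, \eqref{eq:lip} gives $\lambda_{\min}(G)\ge\mu^2$, and hence $\|\nabla\Phi\|\ge\mu\|r\|$. We show by induction that
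\begin{equation}\label{eq:pot}
\|\theta(\tau)-\theta(0)\|+\frac2\mu\|r(\tau)\|\le R.
\end{equation}
Equality holds at $\tau=0$. Assume \eqref{eq:pot} at time $\tau$. Write $r=r(\tau)$, $r^+=r(\tau+1)$ and $g=\nabla\Phi(\theta(\tau))$, and note that $\|r\|\le\|r(0)\|$. We may assume $r\ne0$, since otherwise the iteration is stationary.

If the constant in the bound on $\eta$ is small enough, \eqref{eq:smooth} has three consequences in turn. First, $\eta\|g\|\le2\|r\|/\mu$, so the whole step stays in the ball. Second, the residual has norm at most $2\|r\|$ along the step. Third, $\ddot\Phi\le Cmn\sqrt\ell\le1/\eta$ along the step. Taylor's formula then gives
\begin{equation}\label{eq:desc}
\|r^+\|^2\le\|r\|^2-\eta\|g\|^2\le(1-\eta\lambda_0/2)\|r\|^2.
\end{equation}
Moreover,
\[
2\|r\|\big(\|r\|-\|r^+\|\big)\ge\|r\|^2-\|r^+\|^2\ge\eta\|g\|\cdot\mu\|r\|.
\]
So the step length $\eta\|g\|$ is at most $\frac2\mu(\|r\|-\|r^+\|)$, which proves \eqref{eq:pot} at time $\tau+1$. All iterates therefore lie in the ball. This gives the first two conclusions of Theorem \ref{th:main}, and \eqref{eq:desc} gives the third. \qed

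\end{document}
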